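# Limits of Closed-Form Filled Functions on a Box with One Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucidi and Piccialli extended their smooth filled functions from unconstrained to box constrained problems. We show that one nonconvex quadratic constraint can stop this extension. For every computable function $h$ and every large $n$, we cut from $[0,1]^n$, by one quadratic inequality, a topological ball on which every smooth objective has filled functions. Now take any $C^1$ function defined by a formula of at most $h(n)$ symbols, using arithmetic, $\exp$, $\arctan$, quantifiers and arbitrary real parameters. It has more than one KKT point on this set. If it is $C^2$ and its KKT points are nondegenerate, at least $2^{n/4}$ of them are saddle points, while a quadratic function achieves $2^{O(n)}$. The result concerns minimization over the feasible set and does not apply to methods that relax the constraint.

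**Key words:** Filled functions; Global optimization; Lower bounds; Saddle points

## 1. Introduction

A filled function method leaves a local minimizer $x_1^*$ of an objective $f$ by minimizing an auxiliary function. The auxiliary function is designed to be essentially free of stationary points in the region where $f\ge f(x_1^*)$ (Ge, 1990; Ge and Qin, 1990).

Lucidi and Piccialli (2002) obtained smooth functions of this kind, among them

$$\tfrac12\|x-x_0\|^2+\varphi(\tau[f(x)-f(x_1^*)+\rho]), \tag{1}$$

where, for instance, $\varphi(t)=\min\{t,0\}^3$. Once $\tau$ passes a threshold, the only possible stationary point in the region $f\ge f(x_1^*)$ lies at or near $x_0$. Their Theorems 6 and 7 show that this remains true for the constrained stationary points on a box.

General constraints have been handled through penalty terms (Ge, 1987; Wu et al., 2007), so that the auxiliary minimization ranges over infeasible points. We ask how far the box theory extends if the constraints are kept. On a convex set the quadratic term in (1) still has a single stationary point. On a nonconvex set two difficulties are to be expected:

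- the set may have holes, and then Morse theory forces additional stationary points;
- formula (1) may not suit the shape of the set, and then one would look for another formula or other parameter values.

Our aim is to exhibit a set without holes on which neither remedy helps. Given a computable function $h$, such as a tower of $n$ exponentials, we construct for all large $n$ a set

$$\mathcal F=\{x\in[0,1]^n:\ q(x)\le0\},$$

where $q$ is quadratic with integer coefficients of size $O(n^3)$. This set is a topological ball, and some polynomial has exactly one stationary point on it. Yet every $C^2$ function of length at most $h(n)$, in the sense defined below, has either a degenerate stationary point or at least $2^{n/4}$ saddle points. No bound is placed on the parameters or derivatives of the function.

The idea of deducing geometric complexity from undecidability is not ours. Nabutovsky (1989) and Acquistapace et al. (1990) used it to exclude computable bounds for algebraic isotopies and semialgebraic homeomorphisms. Nabutovsky and Weinberger (2000) used it to find exponentially many local minima of one particular functional of Riemannian metrics. In a discrete setting, Benedetti (2012) found triangulated spheres on which all discrete Morse functions have many critical cells.

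Our bound counts stationary points and holds simultaneously for all formulas of a given length. For polynomial formulas, Tarski's decision procedure could replace part of the proof. Filled functions, however, use $\exp$ and $\arctan$, and to our knowledge even the theory of the real exponential is known to be decidable only conditionally (Macintyre and Wilkie, 1996). Our main tool, Theorem 5, avoids this issue. It extracts a finite combinatorial certificate from a function using only counts of connected components.

In Section 2 we construct the feasible sets; in Section 3 we introduce the certificates; in Section 4 we prove the lower bound. Section 5 examines its sharpness.

Norms are Euclidean. A compact set $\mathcal F=\{x:g_i(x)\le0,\ i=1,\dots,p\}$, with smooth $g_i$, is *regular* if the gradients of the active constraints are linearly independent at each of its points. A *stationary point* is a KKT point. It is *nondegenerate* if the active multipliers are positive and the Hessian of the Lagrangian is nonsingular on the tangent space of the active constraints. The number of negative eigenvalues on that space is its *index*. We write

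$$S_1=\{x\in\mathcal F:f(x)\ge f(x_1^*)\},\qquad S_2=\mathcal F\setminus S_1 .$$

DEFINITION 1. A $C^1$ function $V$ is a *filled function* of $f$ at $x_1^*$ on $\mathcal F$ if it has at most one stationary point in $S_1$ and, when $S_2\ne\emptyset$, it has a global minimizer in $S_2$.

DEFINITION 2. A function $V$ has *length at most $s$* if, for $x$ in its domain, the relation $y=V(x)$ is equivalent to a first-order formula of at most $s$ symbols. The formula may use variables, real constants, $+$, $\times$, $\exp$, $\arctan$, $=$, $<$, logical connectives and quantifiers over the reals. Each real constant counts as one symbol.

Thus quotients, roots, logarithms, definitions by cases and optimal values of subproblems are all allowed. With $\varphi(t)$ equal to $\min\{t,0\}^3$, $1-e^{-t}$ or $\arctan t$, expression (1) has length $O(n)$ as a function of $(x,f(x))$, whatever the values of $x_0,\tau,\rho$.

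## 2. A class of feasible sets defined by one quadratic constraint

### 2.1. THE CONSTRUCTION

Let $K$ be a finite connected simplicial complex. After a barycentric subdivision, we may assume that any set of pairwise adjacent vertices spans a simplex. Let $K$ have $m$ vertices, one of which is denoted by $*$. Take

$$n\ge n_0(K):=4m+13,\qquad k=\lceil n/4\rceil ,$$

so that $d:=n-m-3k\ge1$.

We divide the first $m+3k$ indices into blocks. The block $J_0$ is the vertex set of $K$, and $J_r=\{e_r,e_r',c_r\}$ for $r=1,\dots,k$. The set $E$ of *conflicts* consists of

- the pairs of distinct nonadjacent vertices of $K$;
- the pairs $\{e_r,e_r'\}$;
- the pairs $\{c_r,v\}$ with $v\in J_0\setminus\{*\}$.

Following the encoding of graphs by quadratic forms in Motzkin and Straus (1965), we put

$$u_r(x)=1-\sum_{i\in J_r}x_i,\qquad Q(x)=\sum_{r=0}^k u_r(x)^2+\sum_{\{i,j\}\in E}x_ix_j ,$$

$$\mathcal F=\mathcal F(K,n)=\{x\in[0,1]^n:Q(x)\le\epsilon\},\qquad \epsilon=\frac1{32n^2}. \tag{2}$$

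The polynomial $q=32n^2Q-1$ has integer coefficients of absolute value at most $32n^3$. It does not involve the last $d$ variables.

For a set $\sigma\subseteq J_0\cup\dots\cup J_k$ that meets every block and contains no conflict, define the *cell*

$$X_\sigma=\{x\ge0:\ u_r(x)=0\text{ for all }r,\ \ x_i=0\text{ for all }i\notin\sigma\}.$$

The cells are convex and form a polyhedral complex $X=X(K,n)$, whose vertices are 0–1 vectors. The zero set of $Q$ in the box is $X\times[0,1]^d$.

On $\mathcal F$ we have $|u_r|<1/(4n)$, so the largest coordinate in each block is at least $1/(2n)$. The *label* $\ell(x)$ of $x\in\mathcal F$ is the 0–1 vector that selects the first largest coordinate in each block. Put $\delta=1/(20n)$.

THEOREM 1. *(a) If $x\in\mathcal F$ and $Q(x)>0$, then $\partial Q/\partial x_i\ne0$ at $x$ for some $i$ with $0<x_i<1$. In particular, $\mathcal F$ is regular.*

*(b) $X$ is homotopy equivalent to a wedge of $2^k$ copies of $K$.*

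*(c) If $A\subseteq\mathcal F$ has diameter at most $5\delta$, the labels of its points lie in a common cell. If $x\in\mathcal F$ is within $\delta$ of $X_\sigma$, then $\ell(x)\in X_\sigma$.*

*Proof.* (a) Call $i$ free if $0<x_i<1$, and let $w_i=\sum_{j:\{i,j\}\in E}x_j$. If the assertion fails, then

$$w_i=2u_r<\frac1{2n}\qquad\text{for every free }i\in J_r. \tag{3}$$

Suppose that some $u_r>0$, and let $x_i$ be the largest coordinate in $J_r$. Then $i$ is free and $w_i>0$, so there is a conflict $\{i,j\}$ with $x_j>0$. Since $x_j\le\epsilon/x_i<1$, the index $j$ is free. But $w_j\ge x_i\ge1/(2n)$, contradicting (3).

Hence all $u_r\le0$, and (3) gives $w_i=u_r=0$ for every free $i\in J_r$. In a block without free indices, $u_r$ is an integer and so vanishes too. A conflict with $x_ix_j>0$ could have no free member, which would give $x_ix_j=1>\epsilon$. Therefore $Q(x)=0$, a contradiction.

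(b) Let $P$ be the path $e_r,c_r,e_r'$ of two edges. If the $J_0$-part of $x\in X$ is the vertex $*$, each other block ranges over $P$. Otherwise all $x_{c_r}$ vanish, and each other block is an endpoint of $P$. Thus $X$ is the cube $P^k$ with a copy of $K$ attached at each of its $2^k$ corners. Collapsing the cube gives the wedge.

(c) Fix $z\in A$. If $i$ is selected by a label of a point of $A$, then $z_i\ge1/(2n)-5\delta=1/(4n)$. Two such indices satisfy $z_iz_j>\epsilon$, so they are not in conflict. For the second assertion, $x_i\le\delta<1/(2n)$ whenever $i\notin\sigma$. □

### 2.2. EXISTENCE OF FILLED FUNCTIONS

We use Smale's theorem: a compact contractible smooth manifold of dimension at least 6 with simply connected boundary is diffeomorphic to a closed ball (Milnor, 1965, §9).

THEOREM 2. *If $K$ is contractible, then $\mathcal F$ is homeomorphic to a closed ball, and some polynomial $\eta$ has exactly one stationary point on $\mathcal F$. This point is interior and nondegenerate. Moreover, every $C^1$ objective has a filled function on $\mathcal F$ at each of its local minimizers.*

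*Proof.* First we determine the topology of $\mathcal F$. The flow

$$\dot x_i=-x_i(1-x_i)\,\partial Q/\partial x_i$$

preserves the box. By Theorem 1(a), the derivative of $Q$ along it is negative where $0<Q\le\epsilon$. By compactness, the flow moves $\mathcal F$ in finite time into any given neighbourhood of $X\times[0,1]^d$. This polyhedron is a neighbourhood retract, and points of the box close enough to it move to their retractions along segments in $\mathcal F$. The polyhedron is contractible by Theorem 1(b), and hence so is $\mathcal F$.

Since $d\ge1$, we have $\mathcal F=\mathcal F'\times[0,1]$. Here $\mathcal F'$ is a compact contractible topological manifold, whose boundary is connected by Lefschetz duality. The boundary of $\mathcal F$ consists of two copies of $\mathcal F'$ joined by $\partial\mathcal F'\times[0,1]$. It is simply connected by van Kampen's theorem.

Next we round the corners. Let $g_1,\dots,g_p$ be the $2n+1$ constraint functions. Regularity and a partition of unity give a smooth vector field $\xi$ and a number $\mu>0$ such that

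$$\nabla g_i^T\xi\le-\mu\quad\text{on }\{x\in\mathcal F:g_i(x)\ge-\mu\}.$$

Let $\psi=\sum_i\exp(\lambda g_i)$. At a point of $\mathcal F$ with $\psi\ge1/2$, some term is at least $1/(2p)$. For large $\lambda$, uniformly at such points,

$$\lambda^{-1}\nabla\psi^T\xi\le-\frac{\mu}{2p}+O(e^{-\lambda\mu})<0 .$$

Thus $D=\{\psi\le1/2\}$ is a compact smooth manifold in the interior of $\mathcal F$. The rest of $\mathcal F$ is filled by trajectories of $\xi$, which enter through $\partial\mathcal F$ and reach $\partial D$ in bounded time, crossing both transversally. So $\mathcal F$ is $D$ with a collar attached, and is homeomorphic to $D$. Smale's theorem gives a diffeomorphism $\theta$ from $D$ onto the unit ball.

Now put $\psi_0=\|\theta\|^2$. Both $\psi$ and $\psi_0$ have negative derivative along $\xi$ on $\partial D$, and hence on $\{a\le\psi\le1/2\}$ for some $a<1/2$. Choose $a_0<1$ with $\psi_0<a_0$ on $\{\psi\le a\}$. Take smooth functions $\chi_0,\chi_1$ such that

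- $\chi_0'>0$ below $a_0$ and $\chi_0=0$ above $a_0$;
- $\chi_1=0$ below $a$ and $\chi_1'>0$ above $a$.

Define $\eta_0=\chi_0(\psi_0)+\chi_1(\psi)$, with the first term extended by zero outside $D$. At points of $\mathcal F$ with $\psi>a$, the vector $\xi$ is a strictly feasible descent direction for $\eta_0$. Where $\psi\le a$, the gradient of $\eta_0$ is a positive multiple of $\nabla\psi_0$. Hence $\theta^{-1}(0)$ is the only stationary point, and it is nondegenerate. Every polynomial $\eta$ sufficiently close to $\eta_0$ in the $C^2$ norm also has a single stationary point, interior and nondegenerate.

Finally, let

$$V=\eta+\min\{\tau[f-f(x_1^*)+\rho],0\}^3,\qquad \tau,\rho>0 .$$

This function equals $\eta$ near $S_1$. If $S_2\neq\emptyset$, take $\rho<f(x_1^*)-\min_{\mathcal F}f$. Then $\min_{\mathcal F}V\to-\infty$ as $\tau\to\infty$, so for large $\tau$ all global minimizers lie in $S_2$. □

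## 3. A finite certificate for functions with few saddle points

Throughout this section $\mathcal F$ is given by (2), and $K$ need not be contractible.

### 3.1. COUNTING MOUNTAIN PASSES

Let $V:\mathcal F\to R$ be continuous and let $z\in\mathcal F$. Define $b(z)$ as the least $b\in\{0,1,\dots,\infty\}$ with the following property: every neighbourhood $U$ of $z$ in $\mathcal F$ contains a neighbourhood $U'$ that meets at most $b$ components of $U\cap\{V<V(z)\}$.

Thus $b(z)=0$ exactly at the local minimizers. Points with $b(z)\ge2$ are a variant of the mountain pass points of Hofer (1985). We count them with multiplicity by

$$\beta(V)=\sum_{z\in\mathcal F}\max\{b(z)-1,0\}.$$

THEOREM 3. *(a) If $V$ is $C^1$ and $z$ is not stationary, then $b(z)=1$.*

*(b) If $V$ is $C^2$ and all its stationary points are nondegenerate, then they are finite in number, and at least $\beta(V)$ of them have index one.*

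*Proof.* (a) In suitable local coordinates, $z=0$ and $\mathcal F$ is the convex cone $H=R_+^r\times R^{n-r}$. There is $v\in H$ with $\nabla V^Tv<0$ near $0$. Given $U$, fix a small $s>0$. Then choose a ball $B$ about $0$ so small that $V<V(0)$ on the convex set $(B\cap H)+sv$. Every $y\in B\cap H$ with $V(y)<V(0)$ is joined to this set, inside $U$, by the segment $[y,y+sv]$, along which $V$ decreases. Hence $b(z)\le1$. Equality holds because $z$ is not a local minimizer.

(b) By regularity the stationary points form a compact set, and by nondegeneracy they are isolated. The Morse lemma for KKT points (Jongen et al., 2000, Chapter 3) gives local coordinates in which $\mathcal F=\{y\ge0\}$ and

$$V=V(z)+\sum_i y_i+\|y'\|^2-\|y''\|^2,$$

where the dimension of $y''$ is the index. In a small ball, shrinking $y$ and $y'$ to zero deforms $\{V<V(z)\}$ onto a punctured ball of that dimension. Therefore $b(z)\le2$ for index one, and $b(z)\le1$ otherwise. Together with (a), this proves the claim. □

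### 3.2. CERTIFICATES

Consider a finite simple graph whose nodes are labelled by vertices of $X$ and whose edges are linearly ordered. A walk is *small* if all its labels lie in one cell. An edge is *bad* if its ends are joined by a walk of earlier edges, but by no small walk of earlier edges.

DEFINITION 3. Such a graph is an *$(N,\beta)$-certificate* for $X$ if:

1. it has at most $N$ nodes and at most $\beta$ bad edges;
2. the labels of the ends of each edge lie in a common cell;
3. a node labelled $v$ can be chosen for each vertex $v$ of $X$, so that two chosen nodes are joined by a small walk whenever their labels lie in a common cell.

Given $K,n,N,\beta$, a finite search decides whether a certificate exists.

THEOREM 4. *If $X$ has an $(N,\beta)$-certificate with $\beta<2^k$, then $K$ is simply connected.*

*Proof.* Map the graph to $X$ by sending each edge to the segment between its labels. Cells are convex, so the image of a small walk is homotopic, with fixed ends, to a segment. Every loop of $X$ based at a vertex is homotopic to a loop of edges of $X$. By condition 3, the fundamental group of the graph component containing the chosen nodes therefore maps onto $\pi_1(X)$.

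In this component, the edges whose ends are not joined by earlier edges form a spanning tree. Each remaining edge gives a generator. If that edge is not bad, the image of its generator is a product of images of earlier generators and their inverses. By induction, $\pi_1(X)$ is generated by at most $\beta$ elements.

By Theorem 1(b), $\pi_1(X)$ is the free product of $2^k$ copies of $\pi_1(K)$. Grushko's theorem states that the least number of generators is additive under free products (Lyndon and Schupp, 1977). Hence $\pi_1(K)$ is trivial. □

We now pass from functions to certificates. Divide the box into cubes of side $1/(20n^2)$. A *piece* is a nonempty intersection of $\mathcal F$ with a closed face, of any dimension, of one of these cubes. There are at most $(40n^2+1)^n$ pieces, and every point of $\mathcal F$ belongs to a smallest one. Each piece is compact, has diameter at most $\delta$, and is locally path connected because it is semialgebraic.

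Let $\nu(V)$ be the sum, over all pieces $Z$, of the number of connected components of the set of local minimizers of $V|_Z$.

THEOREM 5. *Let $V$ be continuous, with finitely many local minimizers on $\mathcal F$. If $\nu=\nu(V)$ and $\beta=\beta(V)$ are finite, then $X$ has a $(\nu+\beta+2^n,\beta)$-certificate.*

*Proof.* *Nodes.* Take as nodes one point from each of the $\nu$ components, all points with $b\ge2$, and all vertices of $X$. Label them by $\ell$.

Each local minimum value of $V|_Z$ is the minimum over some member of a countable base of $Z$. These values therefore form a countable set, and so $V$ is constant on each of the $\nu$ components. The local minimizers on $\mathcal F$ are strict, being finite in number, so each is such a component by itself. Consequently

$$b(z)=1\quad\text{whenever }z\text{ is not a node}. \tag{4}$$

Write $Z^{<t}=Z\cap\{V<t\}$ and $Z^{\le t}=Z\cap\{V\le t\}$. Each component $C$ of $Z^{<t}$ is open in $Z$ and path connected. It also contains a node. Indeed, a minimizer of $V$ on the closure of $C$ has value below $t$, so it belongs to $C$ and is a local minimizer on $Z$. The component of local minimizers through it has constant value and hence lies in $C$.

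*Level graphs.* Let $\Gamma^{<t}$ be the graph on the nodes with $V<t$ in which two nodes are adjacent if they lie in one component of some $Z^{<t}$. Define $\Gamma^{\le t}$ in the same way. Then

$$\Gamma^{<t}=\bigcup_{s<t}\Gamma^{\le s},\qquad \Gamma^{\le t}=\bigcap_{s>t}\Gamma^{\le s}.$$

The first identity follows from the compactness of paths. The second holds because a nested intersection of compact connected sets is connected. Thus every node and edge has a *birth level*, the least $t$ for which it belongs to $\Gamma^{\le t}$, and $\Gamma^{<t}$ consists of those born before $t$.

For fixed $t$ and $V(y)<t$, an *anchor* of $y$ is a node lying in the same component as $y$ of some $Z^{<t}$. Anchors exist and lie within $\delta$ of $y$, and a node is an anchor of itself. We claim:

(A) *If $A\subseteq\mathcal F\cap\{V<t\}$ is connected, the anchors of its points induce a connected subgraph of $\Gamma^{<t}$.*

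An anchor obtained from the smallest piece containing $y$ is equal or adjacent to every anchor of $y$. So all anchors of $y$ lie in one component of the induced subgraph. If $y'$ is close enough to $y$, every piece $Z$ containing $y'$ contains $y$, and the two points lie in one component of $Z^{<t}$. Hence the anchors of $y'$ are anchors of $y$. The graph component associated with $y$ is therefore locally constant on $A$, which proves (A).

*Ordering the edges.* We process the finitely many birth levels in increasing order. When level $t$ is reached, the graph built so far contains $\Gamma^{<t}$ and has the same nodes.

For each $z$ with $V(z)=t$, let $U_z$ be the open $\delta$-ball about $z$ in $\mathcal F$. Choose an open $U_z'\subseteq U_z$ as in the definition of $b(z)$, containing no node except possibly $z$. The components of $U_z\cap\{V<t\}$ that meet $U_z'$ are the *branches* at $z$. We perform two steps.

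*Step 1.* Add each node $z$ with $V(z)=t$. For each branch at $z$, join $z$ to an anchor of a point of that branch, omitting repeated edges. These edges have length at most $2\delta$. The first edge at $z$ is not bad, since $z$ was isolated. So $z$ contributes at most $\max\{b(z)-1,0\}$ bad edges.

*Step 2.* Add the missing edges of $\Gamma^{\le t}$, in any order.

We show that no edge $xy$ of Step 2 is bad. Its ends belong to a connected subset $C$ of some $Z^{\le t}$. In the graph present after Step 1, let $G$ be the subgraph induced by the nodes within $2\delta$ of $C$. For $z\in C$, define a set $T(z)$ of nodes of $G$:

- if $V(z)<t$, take the anchors of $z$;
- if $V(z)=t$, take the anchors of the points of $U_z'\cap\{V<t\}$, together with $z$ itself if it is a node.

By (4), $T(z)$ is nonempty. It lies in one component of $G$. For $V(z)<t$ this follows from (A). For $V(z)=t$, (A) connects in $G$ the anchors belonging to each branch. If $z$ is not a node there is only one branch, and if it is a node Step 1 has joined it to every branch.

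Moreover, $T(z')$ meets $T(z)$ for all $z'\in C$ close to $z$. For $V(z)<t$ this was shown in the proof of (A). Let $V(z)=t$ and $z'\in U_z'\setminus\{z\}$. If $V(z')<t$, then $T(z')\subseteq T(z)$. If $V(z')=t$, then $z'$ is not a node, so by (4) it is not a local minimizer. Thus $U_z'\cap U_{z'}'$ contains a point with $V<t$, whose anchors belong to both sets.

Since $C$ is connected, all the sets $T(z)$ lie in one component of $G$. In particular, $x\in T(x)$ and $y\in T(y)$ are joined in $G$. The nodes of $G$ form a set of diameter at most $5\delta$, so this walk is small by Theorem 1(c). Hence $xy$ is not bad.

*Verification.* The final graph satisfies condition 1 of Definition 3. Its edges have length at most $2\delta$, which gives condition 2. For condition 3, choose the vertices of $X$ themselves. Given vertices $v,w\in X_\sigma$, apply (A) to the segment $[v,w]$ with $t>\max V$. We obtain a walk from $v$ to $w$ whose nodes lie within $\delta$ of $X_\sigma$. It is small by Theorem 1(c). □

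The size of the certificate depends on no derivative or modulus of continuity of $V$. This is why large parameter values will not help.

## 4. A lower bound for closed-form filled functions

We need two published results.

**Effective o-minimality** (Berarducci and Servi, 2004, applied to the Pfaffian functions $\exp$ and $\arctan$). There is a computable function $\gamma$ such that every set defined by a formula of at most $s$ symbols, in the language of Definition 2, has at most $\gamma(s)$ connected components. The bound is uniform in the real constants.

**Novikov's theorem** (Volodin et al., 1974, §10; for the form with Turing machines see Nabutovsky and Weinberger, 2000, and Soare, 2004). From a Turing machine $M$ and an input $j$ one can compute a triangulated homology 5-sphere that is simply connected if and only if $M$ halts on $j$.

Removing an open top-dimensional simplex and subdividing gives a connected complex $K(M,j)$. It is contractible if $M$ halts on $j$, and is not simply connected otherwise.

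THEOREM 6. *Let $h$ be a computable function on the natural numbers. For every sufficiently large $n$ there is a quadratic polynomial $q$, with integer coefficients of absolute value at most $32n^3$, such that $\mathcal F=\{x\in[0,1]^n:q(x)\le0\}$ is regular and has the following properties.*

*(a) $\mathcal F$ is homeomorphic to a closed ball, some polynomial has exactly one stationary point on it, and every $C^1$ objective has a filled function at each local minimizer.*

*(b) Every continuous $V:\mathcal F\to R$ of length at most $h(n)$ has either infinitely many local minimizers or $\beta(V)\ge2^{n/4}$.*

*(c) Every $C^1$ function of length at most $h(n)$ has at least two stationary points on $\mathcal F$. If it is $C^2$ and all its stationary points are nondegenerate, at least $2^{n/4}$ of them are saddle points of index one.*

*Proof.* Suppose that $V$ has length at most $h(n)$ on a set of the form (2). The set of its local minimizers on a piece is defined by a formula whose size has a computable bound in terms of $n$. Effective o-minimality and the bound on the number of pieces give

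$$\nu(V)\le\Lambda(n),$$

where $\Lambda$ is computable and independent of $K$ and $V$.

For $n\ge n_0(K)$, call $(K,n)$ *certified* if $X(K,n)$ has a $(\Lambda(n)+2^{n+1},\,2^k-1)$-certificate. This property is decidable. By Theorem 4, it implies that $K$ is simply connected.

Kleene's recursion theorem allows a machine to use its own description. So there is a machine $M$ that acts as follows on input $j\ge1$. It computes

$$K_i=K(M,i),\qquad n_i=i+\max_{l\le i}n_0(K_l)\qquad(1\le i\le j+1).$$

It then tests whether $(K_j,n)$ is certified for some $n$ with $n_j\le n<n_{j+1}$. If so, it runs forever; otherwise it halts.

If $M$ ran forever on $j$, the certificate would make $K_j$ simply connected, contradicting Novikov's theorem. Hence $M$ halts on every input. It follows that every $K_j$ is contractible and that none of the tested pairs is certified.

The numbers $n_j$ increase strictly. For $n\ge n_1$, take $j$ with $n_j\le n<n_{j+1}$ and put $\mathcal F=\mathcal F(K_j,n)$. Theorems 1 and 2 give regularity and (a).

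If $V$ violated (b), it would have finitely many local minimizers and $\beta(V)\le2^k-1$. By Theorem 5, $(K_j,n)$ would be certified, a contradiction.

For (c), infinitely many local minimizers give infinitely many stationary points. Otherwise (b) gives a point with $b\ge2$. It is stationary by Theorem 3(a), and it is distinct from the global minimizers. The last assertion follows from (b) and Theorem 3(b). □

When $x_1^*$ is a global minimizer we have $S_1=\mathcal F$. In that case Theorem 6(c) excludes all filled functions of length at most $h(n)$, for every objective. This is the case on which the stopping rule of Lucidi and Piccialli (2002, Section 4) relies.

The next result treats a minimizer that is not global, for formulas that use $f$ as (1) does.

THEOREM 7. *Let $h$ be computable. For every sufficiently large $n$, the set $\mathcal F$ of Theorem 6 can be chosen together with three smooth objectives $f_1,f_2,f_3$, having a common strict local minimizer $x_1^*$ and satisfying*

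$$f_j(x_1^*)=0,\qquad \min_{\mathcal F}f_j=-1,$$

*so that the following holds. For every $C^1$ function $\Phi:R^{n+1}\to R$ of length at most $h(n)$, there is $j$ such that $V_j(x)=\Phi(x,f_j(x))$ is not a filled function of $f_j$ at $x_1^*$.*

*Proof.* For $f_0(x)=\|x-x_1^*\|^2$, the function $V_0(x)=\Phi(x,f_0(x))$ has length at most $h(n)+cn$, where $c$ is an absolute integer constant. Apply Theorem 6 with this bound.

Choose an interior point $x_1^*$ and three disjoint closed balls $B_j\subset\mathcal F$ that miss it. Let $f_j$ be smooth, equal to $f_0$ outside $B_j$, and have minimum value $-1$. By Theorem 6(c), $V_0$ has two stationary points, and some $B_j$ contains neither. Near both points, $V_j=V_0$ and $f_j\ge0$. Thus $V_j$ has two stationary points in its region $S_1$. □

This rules out any analogue of the threshold theorems of Lucidi and Piccialli on these sets, for $C^1$ formulas of length at most $h(n)$. Indeed, suppose that a family $\Phi_\tau$ of such formulas, with $x_0$ and $\rho\in(0,1)$ fixed, gave a filled function of $f_j$ for all $\tau\ge\bar\tau(f_j)$. Taking $\tau$ above the three thresholds would contradict Theorem 7. The family may depend in any way on $\mathcal F$, on $x_1^*$ and on the optimal value.

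## 5. Sharpness of the lower bound

The count in Theorem 6 is optimal up to the constant in the exponent. Also, the saddle points cannot be replaced by local minimizers.

THEOREM 8. *(a) On every set of the form (2), for almost every $x_0$, the function $\frac12\|x-x_0\|^2$ has at most $3\cdot4^n$ stationary points, all nondegenerate.*

*(b) There is a computable function $h_0$ such that, on every set of the form (2), some polynomial of length at most $h_0(n)$ has exactly one local minimizer.*

*Proof.* (a) Fix an active set $I$. By regularity, the pairs $(x,\lambda)$, where $x\in\mathcal F$ has active set $I$ and $\lambda\in R^I$, form an $n$-dimensional manifold. Stationarity requires

$$x+\sum_{i\in I}\lambda_i\nabla g_i(x)=x_0 .$$

By Sard's theorem, almost every $x_0$ is a regular value of this map and avoids the images of the sets $\{\lambda_i=0\}$. This gives nondegeneracy.

In the relative interior of an $r$-dimensional face of the box, at most one stationary point has $q<0$. Those with $q=0$ give nonsingular solutions of $r+1$ equations of degree at most two in $r+1$ unknowns. By Bézout's theorem there are at most $2^{r+1}$ of them. The total is at most

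$$\sum_{r=0}^n\binom nr2^{n-r}(1+2^{r+1})=3^n+2\cdot4^n .$$

(b) Since $K$ is connected, the deformation and rounding in the proof of Theorem 2 show that $\mathcal F$ and $D$ are connected. Hence $D$ carries a Morse function $\psi_0$ with one local minimizer, equal to 1 on $\partial D$, smaller inside, and without critical points on $\partial D$ (Milnor, 1965, §8; Koditschek and Rimon, 1990). Use it in place of $\|\theta\|^2$. The same gluing and approximation give a polynomial with rational coefficients and exactly one local minimizer on $\mathcal F$.

Tarski's procedure decides whether a given rational polynomial has this property, so enumeration finds one. For each $n$ there are finitely many sets (2), and they can be listed. Let $h_0(n)$ be the largest length found. □

With $\varphi(t)=\min\{t,0\}^3$, function (1) equals $\frac12\|x-x_0\|^2$ near $S_1$. So, on the sets of Theorem 6 and at a global minimizer, the original formula has $2^{\Theta(n)}$ stationary points for almost every $x_0$, provided $h(n)$ is at least the length of this quadratic. No $C^2$ function of length at most $h(n)$ with nondegenerate stationary points improves on this order, although a function with a single stationary point exists.

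We have not estimated how large $n$ must be for a given $h$. The results leave room for two kinds of methods: those that minimize the auxiliary function over a larger set, as penalty approaches do, and those that tolerate saddle points.
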